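# How much does the anisotropy of AMALA buy? The sharp spectral gap for a small regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anisotropic Metropolis Adjusted Langevin Algorithm (AMALA) of Allassonnière and Kuhn proposes Gaussian moves with covariance $\delta(\varepsilon I+DD^T)$, where $D$ is the truncated gradient of the log-target and $\varepsilon$ is a small regularization. We ask how much the rank-one term accelerates the chain. For smooth unimodal targets and $\delta=O(\varepsilon)$, we determine the spectral gap up to constants. It is $\delta\varepsilon$ times a gain whose order depends only on the Hessian eigenvalues $\lambda_1\le\dots\le\lambda_d$ at the mode. The gain is unbounded as $\varepsilon\to0$ if and only if each eigenvalue is at least the sum of the preceding ones. When these inequalities are strict, the gain has order $\varepsilon^{-\beta}$, where
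$$\beta=\prod_{k=1}^d\frac{\lambda_k-\lambda_1-\dots-\lambda_{k-1}}{2\lambda_k},$$
and the sampler has two metastable states although the target has one mode. Equalities produce iterated logarithms. We also treat Gaussian targets in high dimension, Gaussian targets with large steps, and a class of multimodal targets.

## 1 Introduction

This paper is about the sampler that Allassonnière and Kuhn [2] designed for the simulation step of a stochastic EM algorithm. It modifies the Metropolis Adjusted Langevin Algorithm (MALA) [17] by taking the Gram matrix of the drift as proposal covariance. That matrix has rank one, so a term $\varepsilon I$ is added to make it invertible. The template experiments of [2] use $\varepsilon=10^{-4}$. The theory there addresses geometric ergodicity, but does not track how the rate depends on $\varepsilon$.

Related proposals have appeared since. Mallik and Jones [14] stretch the proposal along the gradient, as do Ludkin and Sherlock [13] with their Hop kernel. The latter compute a limiting acceptance rate on product targets. They also observe that, without transverse noise, a move is rejected unless the gradients at its two ends are parallel. Sharp rates are known for the random walk Metropolis algorithm [3] and for MALA [6, 19], but the proposal covariance of those samplers does not depend on the state.

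For diffusions, enlarging the covariance can only increase the spectral gap [16]. Abdulle, Pavliotis and Vilmart [1] apply this to covariances $I+gg^T$ whose field $g$ preserves the target. For incompressible fields, there is also a theory of strongly anisotropic diffusion [5, 9], and first integrals in $H^1$ are a known obstruction to acceleration [4, 7]. We borrow this last idea. However, the field used by AMALA is compressible, and its trajectories merge at the mode.

Our question is how the spectral gap of AMALA behaves when $\varepsilon$ is small. The Gram term moves the chain along a gradient line, and the regularization lets it change line. Near the mode the lines are close together, so changing line is easy, but the chain seldom goes there. We determine the balance between these two effects. To our knowledge the answer is new, even for the associated diffusion with a Gaussian target.

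The proof averages out the coordinates one at a time, starting with the stiffest. Each averaging leaves a problem of the same form, with one dimension fewer and a weaker anisotropy. An explicit test function shows that only constants are lost along the way.

Section 2 describes the sampler and the assumptions. Section 3 states the main results, and Section 4 treats Gaussian and multimodal targets. Section 5 concludes, and Section 6 contains the proofs.

## 2 Description of the sampler and of the targets

### 2.1 The AMALA transition

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$, with $d\ge2$. Fix a threshold $b>0$, let $\delta,\varepsilon\in(0,1]$, and set
$$D(x)=-\frac{b\,\nabla U(x)}{\max(b,|\nabla U(x)|)},\qquad \Sigma(x)=\varepsilon I+D(x)D(x)^T .$$
The proposal density $q(x,\cdot)$ is that of $\mathcal N(x+\delta D(x),\delta\Sigma(x))$. Equivalently, the candidate is
$$Y=x+tD(x)+\sigma\xi,\qquad \sigma=\sqrt{\delta\varepsilon},\tag{1}$$
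where $t\sim\mathcal N(\delta,\delta)$ and $\xi\sim\mathcal N(0,I)$ are independent.

Let $\Pi$ be the Metropolis–Hastings kernel with this proposal, and let $J(x,y)=\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}$. The mean acceptance rate, the Dirichlet form and the spectral gap are
$$\bar\alpha=\iint J,\qquad \mathcal E(f)=\frac12\iint (f(y)-f(x))^2J(x,y)\,dx\,dy,\qquad \mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}.$$
Thus Gap is the bottom of the spectrum of $I-\Pi$ on centered functions in $L^2(\pi)$.

On a smooth strongly log-concave target, a random walk Metropolis chain with small proposal variance $\delta\varepsilon$ has a gap of order $\delta\varepsilon$ [3]. We therefore call $\mathrm{Gap}/(\delta\varepsilon)$ the *gain*.

### 2.2 Assumptions and notation

- **(H1)** $U$ is $C^3$, $\|\nabla^2U\|\le L$, and $\frac{x}{|x|}\cdot\nabla U(x)\to+\infty$ as $|x|\to\infty$.
- **(H2)** $U$ has exactly one critical point, and the Hessian $H$ at that point is positive definite.

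The limit in (H1) is the first half of assumption (B1) of [2]. Convexity is not required. The sampler commutes with isometries, so under (H2) we put the mode at $0$ and take $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$.

Throughout, $M\ge1$ is fixed. The positive constants $c,C$ may depend on $U$, $d$, $b$ and $M$, but never on $\delta$ or $\varepsilon$. We write $u\asymp v$ when $cv\le u\le Cv$.

## 3 Theoretical properties

### 3.1 The acceptance rate

We first identify the relevant step sizes. Put
$$a=\min\{1,(\varepsilon/\delta)^{1/4}\}.$$

**Proposition 1.** *Under (H1), $\bar\alpha\ge ca$. If moreover (H2) holds and $U$ is real analytic and not radial, then $\bar\alpha\to0$ as $\varepsilon/\delta\to0$.*

For such targets, the acceptance rate stays bounded away from zero exactly when $\delta=O(\varepsilon)$.

### 3.2 The spectral gap

Let $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$. For $1\le k\le d$ and $N\ge1$, define
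$$\beta_k=\frac{\lambda_k-\Lambda_{k-1}}{2\lambda_k}=1-\frac{\Lambda_k}{2\lambda_k},\qquad \psi_k(N)=1+\int_1^Nu^{\beta_k-1}\,du .\tag{2}$$
So $\psi_k(N)$ has order $N^{\beta_k}$, $1+\log N$ or $1$, according as $\beta_k$ is positive, zero or negative. There is one exception to (2): **if $\lambda_1=\lambda_2$, we set $\psi_1(N)=N$.** Finally, let
$$A=\psi_1\circ\psi_2\circ\dots\circ\psi_d .$$

**Theorem 1.** *Assume (H1) and (H2). For all $\delta,\varepsilon\in(0,1]$ with $\delta\le M\varepsilon$,*
$$\mathrm{Gap}\asymp\delta\varepsilon\,A(1/\varepsilon).$$

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\lambda_k<\Lambda_{k-1}$ for some $k$, then $\mathrm{Gap}\asymp\delta\varepsilon$. This is the case whenever $\lambda_d/\lambda_1<2^{d-2}$.*
2. *If $\lambda_k\ge\Lambda_{k-1}$ for all $k$, the gain tends to infinity as $\varepsilon\to0$.*
3. *If $\lambda_k>\Lambda_{k-1}$ for all $k$, then $\mathrm{Gap}\asymp\delta\varepsilon^{1-\beta_1\cdots\beta_d}$, and $0<\beta_1\cdots\beta_d<2^{-d}$.*

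The corollary is read off from (2). For the condition number, note that the inequalities in item 2 give $\Lambda_k\ge2\Lambda_{k-1}$, hence $\lambda_d\ge\Lambda_{d-1}\ge2^{d-2}\lambda_1$. Here are some examples.

| Eigenvalues at the mode | Order of the gain as $\varepsilon\to0$ |
|---|---|
| $(1,1)$ | $\log(1/\varepsilon)$ |
| $(1,2)$ | $\varepsilon^{-1/8}$ |
| $(1,1,1)$ | $1$ |
| $(1,2,3)$ | $(\log(1/\varepsilon))^{1/8}$ |
| $(1,2,4)$ | $\varepsilon^{-1/64}$ |
| $(1,1,2,4,\dots,2^{d-2})$ | $\log\cdots\log(1/\varepsilon)$, with $d-1$ logarithms |

### 3.3 Metastability and asymptotic variance

Let $\phi_t$ be the flow of $-\nabla U$. When $\lambda_1<\lambda_2$, the strong stable manifold
$$\mathcal W=\{x:\ e^{\lambda_1t}\phi_t(x)\to0\text{ as }t\to\infty\}$$
is a $C^1$ hypersurface through the mode. Its complement has two components $\Omega_+$ and $\Omega_-$ (see Section 6.3.1).

For $S\in L^2(\pi)$, let $\mathrm{var}(S,\Pi)$ be the asymptotic variance of the ergodic averages of $S$.

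**Theorem 2.** *Assume (H1), (H2), $\lambda_1<\lambda_2$, and $\lambda_k\ge\Lambda_{k-1}$ for all $k$. Let $\varepsilon\to0$ with $\delta\le M\varepsilon$.*

1. *For some $c>0$, the spectrum of $I-\Pi$ in $[0,\,c\,\delta\varepsilon A(1/\varepsilon)^2]$ eventually consists of two simple eigenvalues, $0$ and $\mathrm{Gap}$.*
2. *The unit eigenfunction for $\mathrm{Gap}$ converges in $L^2(\pi)$, up to sign, to the centered and normalized indicator of $\Omega_+$.*
3. *For every $S\in L^2(\pi)$,*
$$\mathrm{Gap}\cdot\mathrm{var}(S,\Pi)\longrightarrow2\,\pi(\Omega_+)\,\pi(\Omega_-)\,\big(\mathbb E_\pi[S\mid\Omega_+]-\mathbb E_\pi[S\mid\Omega_-]\big)^2 .$$

The barrier between the two metastable states thus passes through the point of highest density.

The central limit theorem for the stochastic EM algorithm in [2, Theorem 2] is driven by the asymptotic covariance matrix of the sufficient statistic under $\Pi$. Suppose that the posterior is as above and that the two conditional means differ. By item 3, that matrix then has size $1/\mathrm{Gap}$ and has rank one to leading order.

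## 4 Applications

### 4.1 Gaussian targets in high dimension

The ten-dimensional Gaussian example of [2] has condition number $10<2^8$, so Corollary 1 gives a bounded gain. In high dimension the bound is explicit and close to one.

**Theorem 3.** *Let $\pi=\mathcal N(0,H^{-1})$ with $d-1\ge40\,(1+\log_2(\lambda_d/\lambda_1))$. For every $b>0$ and $\varepsilon\in(0,1]$,*
$$\limsup_{\delta\to0}\frac{\mathrm{Gap}}{\delta}\le\frac{\varepsilon\lambda_1}{2}\Big(1+\frac{24}{d-1}\Big).$$

Here $\varepsilon\lambda_1/2$ is the gap of the Langevin diffusion with covariance $\varepsilon I$ alone. Take $d=648$, the largest dimension used in [2], and any condition number up to $2^{15}$. In the small-step limit, the Gram term then adds less than 4% to the gap.

### 4.2 Gaussian targets with large steps

When $\delta\gg\varepsilon$, long moves leave their gradient line and are rejected.

**Theorem 4.** *Let $\pi=\mathcal N(0,H^{-1})$. Assume that $\operatorname{tr}H>\frac52\lambda_d$ and that every eigenvalue has multiplicity at most $d-3$. For all $\delta,\varepsilon\in(0,1]$,*
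$$\bar\alpha\asymp a,\qquad \mathrm{Gap}\asymp a\,\delta\varepsilon .$$

For fixed $\delta$, the gap therefore has order $\varepsilon^{5/4}$. As $\varepsilon\to0$, AMALA becomes slower than the random walk that uses only its regularization term.

### 4.3 Targets with several modes

**Proposition 2.** *Assume (H1). Suppose that all critical points of $U$ are nondegenerate, and that $\operatorname{tr}\nabla^2U>2\|\nabla^2U\|$ at each local minimum. Then $\mathrm{Gap}\asymp\delta\varepsilon$ for $\delta\le M\varepsilon$.*

In the deformable template model of [2], suppose that the template kernel is Gaussian. The negative log-posterior of a deformation is then a positive definite quadratic form plus a function with bounded derivatives, so (H1) holds. The two conditions on critical points depend on the data.

## 5 Conclusion

Under (H1) and (H2), and for $\delta=O(\varepsilon)$, the order of the spectral gap of AMALA is now known for every Hessian spectrum. An unbounded gain requires a condition number exponential in the dimension. Otherwise the gap is proportional to $\delta\varepsilon$, so $\varepsilon$ should be tuned as part of the step size.

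These results concern relaxation near equilibrium for a fixed target. They do not describe the short runs with a moving target reported in [2]. For $\delta\gg\varepsilon$ we prove a general lower bound, inequality (13) below, but a matching upper bound only in the setting of Theorem 4.

## 6 Appendix

### 6.1 Comparison of the chain with a diffusion

This subsection uses only (H1). The drift $D$ is $L$-Lipschitz, and $|D|\le b$. Set
$$\tau=\min(\sqrt\delta,\sqrt\sigma)=a\sqrt\delta,\qquad N=\tau^2/\sigma^2,$$
so that $\tau^2\le\sigma\le\tau\le1$. Define
$$\Gamma(x)=\sigma^2I+\tau^2D(x)D(x)^T,\qquad \|v\|_x^2=v^T\Gamma(x)^{-1}v,\qquad \gamma(x)=\sqrt{\det\Gamma(x)} .$$
We will often use the bound $|v|^2\le(1+b^2)\tau^2\|v\|_x^2$.

**Lemma 1.** *Let $r=\|y-x\|_x$. Then*
$$c(1+r^2)^{-1}\Gamma(x)\le\Gamma(y)\le C(1+r^2)\Gamma(x),\tag{3}$$
$$c\,a\,e^{-r^2}\le\gamma(x)q(x,y)\le Ce^{-a^2r^2/4}.\tag{4}$$
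*For each fixed $r_0$ and all $r\le r_0$,*
$$J(x,y)\ge c(r_0)\,a\,\min(\pi(x),\pi(y))/\gamma(x).\tag{5}$$

*Proof.* For every vector $\eta$,
$$(D(y)\cdot\eta)^2\le2(D(x)\cdot\eta)^2+2L^2|y-x|^2|\eta|^2,$$
and the same holds with $x$ and $y$ exchanged. Since $\tau^2|y-x|^2\le C\tau^4r^2\le C\sigma^2r^2$, we get (3).

Next, $\Gamma\le\delta\Sigma\le a^{-2}\Gamma$. The matrices $\Gamma$ and $\delta\Sigma$ differ in only one eigenvalue, so $\gamma^2\le\det(\delta\Sigma)\le a^{-2}\gamma^2$. Also $(\delta D)^T(\delta\Sigma)^{-1}(\delta D)\le1$. Inserting these bounds in the Gaussian density gives (4).

Finally, (5) follows from (3) and from (4) applied to $q(x,y)$ and $q(y,x)$. ∎

**Lemma 2.** *There is $\delta_0>0$ such that, if $\delta\le\min(\delta_0,M\varepsilon)$, every $f\in H^1_{\rm loc}\cap L^2(\pi)$ satisfies*
$$\mathcal E(f)\le C\int\nabla f^T\Gamma\,\nabla f\,d\pi .$$

*Proof.* We have $J(x,y)\le\min(\pi(x),\pi(y))\,(q(x,y)+q(y,x))$. Write $y=x+v$ and $z=x+sv$. By symmetry,
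$$\mathcal E(f)\le\int_0^1\!\!\iint\min(\pi(x),\pi(y))\,q(x,y)\,(\nabla f(z)\cdot v)^2\,dx\,dv\,ds .$$
Let $r=\|v\|_x$. The Hessian bound gives $\min(\pi(x),\pi(y))\le e^{L|v|^2/8}\pi(z)$. Since $a\ge M^{-1/4}$, we have $L|v|^2\le a^2r^2$ if $\delta_0$ is small.

By (3), $\gamma(z)\le C(1+r^2)^{d/2}\gamma(x)$ and $\|v\|_z\le C(1+r^2)$. Hence (4) yields
$$\min(\pi(x),\pi(y))\,q(x,y)\le C\pi(z)\gamma(z)^{-1}e^{-c\|v\|_z}.$$
Now use $(\nabla f(z)\cdot v)^2\le\|v\|_z^2\,\nabla f(z)^T\Gamma(z)\nabla f(z)$. Change variables from $x$ to $z$ at fixed $(s,v)$, and integrate over $v$. ∎

For the opposite comparison we split $f$ into a smooth part and a small remainder, as in [8, 12]. Here the smoothing has to follow the degenerate metric.

**Lemma 3.** *There is a linear map $f\mapsto\bar f$ from $L^2(\pi)$ to $C^1(\mathbb R^d)$ such that, for each compact set $K$,*
$$\int_K\big[(f-\bar f)^2+\nabla\bar f^T\Gamma\,\nabla\bar f\big]dx\le C_K\,\mathcal E(f)/a .$$

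*Proof.* Put
$$\rho(x,y)=\frac{(1-\|x-y\|_y^2)_+^2}{\gamma(y)},\qquad \bar\rho(x)=\int\rho(x,y)\,dy,\qquad \bar f(x)=\frac1{\bar\rho(x)}\int\rho(x,y)f(y)\,dy .$$
By (3), $\rho(x,y)$ vanishes unless $\|y-x\|_x\le r_0$, for a constant $r_0$. It is at least $c/\gamma(x)$ when $\|y-x\|_x$ is below a small constant. Moreover, $\rho+|\Gamma(x)^{1/2}\nabla_x\rho|\le C/\gamma(x)$. In particular $\bar\rho\asymp1$.

We have $\nabla\bar f(x)=\bar\rho(x)^{-1}\int\nabla_x\rho(x,y)\,(f(y)-\bar f(x))\,dy$. The Cauchy–Schwarz inequality therefore gives
$$(\bar f(x)-f(x))^2+|\Gamma(x)^{1/2}\nabla\bar f(x)|^2\le\frac C{\gamma(x)}\int_{\|y-x\|_x\le r_0}(f(y)-f(x))^2dy .$$
For $x\in K$, these points $y$ stay in a fixed compact set, on which $\pi$ is bounded below. Integrate over $K$ and apply (5). ∎

**Lemma 4.** *There is a ball $B$, independent of $\delta$ and $\varepsilon$, such that for all $f\in L^2(\pi)$,*
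$$\int f^2d\pi\le C\,\frac{\mathcal E(f)}{a\tau^2}+C\int_Bf^2dx .$$

*Proof.* In this proof $\|\cdot\|$ is the norm of $L^2(\pi)$. Let $h=\tau/(2+2L)$ and $\Theta(x)=x+hD(x)$. The map $\Theta$ is a bi-Lipschitz bijection, with Jacobian at least $(1-hL)^d\ge e^{-2dLh}$. By Taylor's formula,
$$U(\Theta x)\le U(x)-\tfrac h2|\nabla U(x)|\,|D(x)|.\tag{6}$$

We first show that
$$\|f-f\circ\Theta\|^2\le C\mathcal E(f)/a.\tag{7}$$
Let $W(x)=\{z:\|z-x\|_x\le1,\ \nabla U(x)\cdot(z-x)\le0\}$. This set has volume of order $\gamma(x)$, and $\pi(z)\ge c\pi(x)$ on it. Also $\|\Theta x-x\|_x\le1$ and $\pi(\Theta x)\ge\pi(x)$. By (3) and (5), both $J(x,z)$ and $J(\Theta x,z)$ are at least $ca\pi(x)/\gamma(x)$ for $z\in W(x)$. Average the inequality
$$(f(x)-f(\Theta x))^2\le2(f(x)-f(z))^2+2(f(\Theta x)-f(z))^2$$
over $z\in W(x)$, and integrate against $\pi$. The change of variables $x\mapsto\Theta x$ in the last term gives (7).

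Choose $R$ such that $|\nabla U|\,|D|\ge4dL+4$ for $|x|\ge R$. By (6), $\pi(\Theta x)\operatorname{Jac}\Theta(x)\ge e^{2h}\pi(x)$ there. Let $\chi(x)=\min(1,(|x|-R-b)_+)$, let $g=\chi f$, and let $B$ be the centered ball of radius $R+2b+1$.

If $g(\Theta x)\ne0$, then $|x|\ge R$. Hence $\|g\circ\Theta\|\le e^{-h}\|g\|$, and
$$(1-e^{-h})\|g\|\le\|g-g\circ\Theta\|\le\|f-f\circ\Theta\|+hb\,\|f\mathbf 1_B\| .$$
Since $\|f\|\le\|g\|+\|f\mathbf 1_B\|$, the lemma follows from (7). ∎

Apply the ordinary Poincaré inequality on $B$ to $\bar f$, and then Lemma 4 to $f$ minus the mean of $\bar f$ on $B$. Together with Lemma 3, this shows that under (H1) alone
$$\mathrm{Gap}\ge c\,a\,\sigma^2.\tag{8}$$

### 6.2 Proof of Proposition 1

Integrating (5) over $|x|\le1$ and $\|y-x\|_x\le1$ gives $\bar\alpha\ge ca$.

For the second claim, let $X\sim\pi$, let $Y$ be the candidate (1), and put $v=Y-X$. Define the event
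$$\mathcal G=\big\{|v\wedge(\nabla U(Y)-\nabla U(X))|\le2\sigma|\xi|\,|\nabla U(X)|\big\}.$$
Since $v\wedge\nabla U(X)=\sigma\xi\wedge\nabla U(X)$, this event occurs whenever $|v\wedge\nabla U(Y)|\le|v\wedge\nabla U(X)|$. Every pair of points satisfies the latter inequality in at least one of its two orders. Also, $J$ is symmetric and $J(x,y)\le\pi(x)q(x,y)$. So for every symmetric $G\ge0$,
$$\iint GJ\le2\,\mathbb E[G(X,Y)\mathbf 1_{\mathcal G}].\tag{9}$$

Suppose that $\nabla U\wedge\nabla^2U\nabla U$ vanishes identically. Then every gradient trajectory has a constant direction. Since it converges to $0$, $\nabla U(x)$ is parallel to $x$, so $U$ is radial. This case is excluded. Hence the analytic functions
$$x\mapsto\nabla U(x)\wedge\nabla^2U(x)\nabla U(x),\qquad (x,s)\mapsto\nabla U(x)\wedge\nabla U(x-s\nabla U(x))$$
are not identically zero, the first being minus the $s$-derivative of the second at $s=0$. Their zero sets are therefore null.

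Take a sequence with $\varepsilon/\delta\to0$, that is, $\sigma/\delta\to0$. Passing to a subsequence, assume $\delta\to\delta_*$. Write $t=\delta+\sqrt\delta\,\zeta$ with $\zeta$ standard normal, and divide the inequality defining $\mathcal G$ by $\delta$. Its right side tends to zero.

If $\delta_*=0$, its left side tends to $\zeta^2|D\wedge\nabla^2U\,D|(X)$. If $\delta_*>0$, it tends to $\delta_*^{-1}|t_*D(X)\wedge\nabla U(X+t_*D(X))|$, where $t_*=\delta_*+\sqrt{\delta_*}\,\zeta$. Both limits are almost surely positive. Thus $\bar\alpha\le2\mathbb P(\mathcal G)\to0$. ∎

### 6.3 Proof of Theorem 1

Each $\psi_k$ is increasing, and
$$\max(1,u^{\beta_k})\le\psi_k(u)\le u,\qquad \psi_k(\mu u)\le\mu\psi_k(u)\qquad(u,\mu\ge1).$$
Put $N_d=N$ and $N_{k-1}=\psi_k(N_k)$, so that $N_0=A(N)$. If $\delta\le M\varepsilon$, then $a\asymp1$ and $N=\min(1/\varepsilon,1/\sigma)\asymp1/\varepsilon$. It therefore suffices to prove $\mathrm{Gap}\asymp\sigma^2N_0$.

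#### 6.3.1 Linearization of the gradient flow

We use Hartman's theorem [10], as stated in [15, Theorem 1.3(a)]. It says that if a $C^{1,1}$ local diffeomorphism of $\mathbb R^d$ fixes $0$, and its derivative there has spectral radius less than one, then it is locally $C^1$-conjugate to that derivative. No nonresonance condition is needed.

Applied to $\phi_1$, it gives a local $C^1$ diffeomorphism $\Psi_0$ with $\Psi_0\circ\phi_1=e^{-H}\Psi_0$. Since $\Psi_0'(0)$ commutes with $e^{-H}$, we may assume $\Psi_0'(0)=I$.

Following Sternberg [18], set $\Psi=\int_0^1e^{sH}\Psi_0\circ\phi_s\,ds$ on a small sublevel set of $U$. Then $\Psi'(0)=I$. The integrand is $1$-periodic in $s\ge0$, so $\Psi\circ\phi_t=e^{-tH}\Psi$ for $t\ge0$.

The flow is complete, and every trajectory converges to $0$. So the formula $\Phi(x)=e^{tH}\Psi(\phi_t x)$, for $t$ large, defines a $C^1$ diffeomorphism of $\mathbb R^d$ with
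$$\Phi\circ\phi_t=e^{-tH}\Phi\qquad(t\in\mathbb R).$$

Let $Q_k=[-1,1]^k$. After multiplying $\Phi$ by a small constant, the set $K=\Phi^{-1}(Q_d)$ contains the ball $B$ of Lemma 4. If $\lambda_1<\lambda_2$, then $\mathcal W=\{\Phi_1=0\}$ and $\Omega_\pm=\{\pm\Phi_1>0\}$, where $\Phi_1$ is the first coordinate of $\Phi$.

#### 6.3.2 Proof of the lower bound

On $Q_k$, let $\|\cdot\|$ be the Lebesgue $L^2$ norm, and set
$$Z_k=\sum_{i\le k}\lambda_ix_i\partial_i,\qquad \mathcal Q_k(F)=\|\nabla F\|^2+N_k\|Z_kF\|^2 .$$
With $\omega(u)=\frac34(1-u^2)$, we average out the last coordinate by
$$P_kF(x_1,\dots,x_{k-1})=\int_{-1}^1F(x_1,\dots,x_{k-1},u)\,\omega(u)\,du .$$
The next lemma is the main step.

**Lemma 5.** *Let $F\in C^1(Q_k)$. Unless $k=1$ and $\lambda_1=\lambda_2$,*
$$N_{k-1}\|F-P_kF\|^2\le C\mathcal Q_k(F).\tag{10}$$
*For $k\ge2$, we also have $\mathcal Q_{k-1}(P_kF)\le C\mathcal Q_k(F)$.*

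*Proof.* For $g\in C^1[-1,1]$, the Cauchy–Schwarz inequality gives
$$\sup\Big|g-\int\omega g\Big|^2\le\Big(\int|g'|\Big)^2\le4\int|u|^{1/2}g'(u)^2du.$$
Apply this in the last variable to $F_t(x)=F(e^{-\lambda_1t}x_1,\dots,e^{-\lambda_kt}x_k)$, for $t\ge0$, and change variables:
$$e^{2\lambda_k\beta_kt}\|F_t-P_kF_t\|^2\le8\int_{Q_k}(e^{\lambda_kt}|x_k|)^{1/2}\,\mathbf 1\{e^{\lambda_kt}|x_k|\le1\}\,(\partial_kF)^2dx.\tag{11}$$
The integral of the right side over $t\ge0$ is at most $16\lambda_k^{-1}\|\partial_kF\|^2$.

On the other hand, $\partial_tF_t=-(Z_kF)_t$. Therefore $\|F-F_t\|\le\|Z_kF\|\int_0^te^{\Lambda_ks/2}ds$, and
$$\|F-P_kF\|^2\le2\|F_t-P_kF_t\|^2+Ce^{\Lambda_kt}\|Z_kF\|^2 .$$
Multiply by $2\lambda_ke^{2\lambda_k\beta_kt}$ and integrate over $0\le t\le(\log N_k)/(2\lambda_k)$. Since $2\lambda_k\beta_k+\Lambda_k=2\lambda_k$, we obtain
$$(\psi_k(N_k)-1)\,\|F-P_kF\|^2\le C\|\partial_kF\|^2+CN_k\|Z_kF\|^2 .$$
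Adding (11) at $t=0$ proves (10).

For $i<k$ we have $\partial_iP_kF=P_k\partial_iF$. Since $\omega(\pm1)=0$, integration by parts gives
$$Z_{k-1}P_kF=P_kZ_kF+\lambda_k\int_{-1}^1(u\omega)'\,(F-P_kF)\,du .$$
The second claim follows from (10) and $N_{k-1}\le N_k$. ∎

Given $F\in C^1(Q_d)$, put $F^{(d)}=F$ and $F^{(k-1)}=P_kF^{(k)}$. Iterating Lemma 5 gives $\mathcal Q_k(F^{(k)})\le C\mathcal Q_d(F)$ for all $k\ge1$, and
$$N_1\|F-F^{(1)}\|^2+N_1\|Z_1F^{(1)}\|^2\le C\mathcal Q_d(F).\tag{12}$$

We claim that the constant $m=F^{(0)}$ satisfies $N_0\|F-m\|^2\le C\mathcal Q_d(F)$. If $\lambda_1<\lambda_2$, this follows from (12) and from (10) with $k=1$.

If $\lambda_1=\lambda_2$, the form $\mathcal Q_2$ is symmetric in its two coordinates. So (10) with $k=2$ also holds for the average $P'$ over $x_1$. Since $F^{(1)}-m=P_2(F^{(2)}-P'F^{(2)})$ and $N_0=N_1$, the claim holds in this case too.

Now let $f\in L^2(\pi)$ and $F=\bar f\circ\Phi^{-1}$. The conjugacy gives $Z_dF=(\nabla U\cdot\nabla\bar f)\circ\Phi^{-1}$. On $K$, the vectors $D$ and $\nabla U$ are parallel and have comparable lengths. Lemma 3 therefore yields $\sigma^2\mathcal Q_d(F)\le C\mathcal E(f)/a$.

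Since $\sigma^2N_0\le\tau^2\le1$, the claim and Lemma 3 give
$$\int_K(f-m)^2dx\le \frac{C\mathcal E(f)}{a\sigma^2N_0}.$$
Lemma 4, applied to $f-m$, then proves
$$\mathrm{Gap}\ge c\,a\,\sigma^2A(N)\qquad\text{for all }\delta,\varepsilon\in(0,1].\tag{13}$$

#### 6.3.3 Proof of the upper bound

If $\delta>\delta_0$, then $\varepsilon>\delta_0/M$, and the bound follows from $\mathrm{Gap}\le2$. So assume $\delta\le\delta_0$. Our test functions are constant along gradient lines far from the mode, and the next lemma controls them there.

**Lemma 6.** *Assume (H1). Let $O$ be a bounded open set on which $|\phi_{-t}|\to\infty$ uniformly as $t\to\infty$. If $f\in H^1_{\rm loc}$ and $f\circ\phi_{-n}=f$ on $O$ for all $n\ge0$, then*
$$\sum_{n\ge0}\int_{\phi_{-n}O}|\nabla f|^2d\pi\le C_O\int_O|\nabla f|^2dx .$$

*Proof.* Since $\|\phi_t'\|\le e^{L|t|}$, the $n$-th term is at most $e^{(d+2)Ln}\sup_{\phi_{-n}O}\pi\cdot\int_O|\nabla f|^2dx$. Moreover, $\frac d{dt}U(\phi_{-t}x)=|\nabla U(\phi_{-t}x)|^2$ tends to infinity uniformly on $O$. So the supremum decays faster than every exponential. ∎

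Suppose that $F\in H^1_{\rm loc}$ is bounded, and that $F(e^{tH}x)=F(x)$ for $x\notin Q_d$ and $t\ge0$. Let $f=F\circ\Phi$. Apply Lemma 2, and Lemma 6 with $O$ the interior of $\phi_{-1}K\setminus K$. This gives
$$\mathcal E(f)\le C\sigma^2\int_{e^HQ_d}\big[|\nabla F|^2+N(Z_dF)^2\big]dx.\tag{14}$$
It remains to find $F$ such that this integral is at most $CN_0$ and $\mathrm{Var}_\pi f\ge c$.

**Case 1: $\beta_k<0$ for some $k$.** Necessarily $k\ge3$. Set
$$\ell(x)=\max_{i\le k}\lambda_i^{-1}\log|x_i|,\qquad F(x)=x_1e^{-\lambda_1\ell(x)}.\tag{15}$$
This function is nonconstant, bounded by one, and invariant under $e^{tH}$. It is locally Lipschitz off a subspace of codimension $k$, and $|\nabla F|\le C(1+e^{-\lambda_k\ell})$.

In any fixed bounded set, $\{\ell\le-n\}$ has volume at most $Ce^{-\Lambda_kn}$. Since $\Lambda_k>2\lambda_k$, we get $F\in H^1_{\rm loc}$. As $Z_dF=0$, the integral in (14) is a finite constant.

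**Case 2: $\beta_k\ge0$ for all $k$.** We take $F$ linear on a small box and constant along trajectories outside it.

Put $s_k=(\log N_k)/(2\lambda_k)$, except that $s_1=0$ if $\lambda_1=\lambda_2$. Let $T_k=s_k+\dots+s_d$, with $T_{d+1}=0$ and $T_0=\infty$. Define
$$\ell(x)=\max\Big\{0,\ \max_{i\le d}\big(T_i+\lambda_i^{-1}\log|x_i|\big)\Big\},\qquad F(x)=x_1e^{\lambda_1(T_1-\ell(x))}.\tag{16}$$
For $t\ge0$, the set $\mathcal R_t=\{\ell\le t\}$ is the box with half-sides $e^{\lambda_i(t-T_i)}$. In particular, $\mathcal R_0\subset Q_d\subset\mathcal R_{T_1}$.

The function $F$ is locally Lipschitz, with $|F|\le1$. It satisfies $F(e^{tH}x)=F(x)$ for $x\notin\mathcal R_0$ and $t\ge0$. Almost everywhere,
$$|Z_dF|\le\lambda_1\mathbf 1_{\mathcal R_0},\qquad|\partial_iF|\le2e^{\lambda_i(T_i-\ell)} .$$
On $Q_d$, $F$ has the sign of $x_1$ and $|F|\ge|x_1|$. Hence $\mathrm{Var}_\pi f\ge c$.

Let $V(t)=\prod_je^{-\lambda_j(T_j-t)_+}$, so that $|\mathcal R_t\cap e^HQ_d|\le CV(t)$. We have $e^{-\Lambda_ks_k}\le N_{k-1}/N_k$ for each $k$. Indeed, the left side is $N_k^{\beta_k-1}$, except for $k=1$ when $\lambda_1=\lambda_2$, where both sides equal one. Consequently,
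$$V(T_{i+1})=\prod_{k\le i}e^{-\Lambda_ks_k}\le\frac{N_0}{N_i}\qquad(0\le i\le d).\tag{17}$$
Taking $i=d$ gives $N\int(Z_dF)^2\le CN\,V(0)\le CN_0$.

For the gradient, write $e^{-2\lambda_i\ell}=2\lambda_i\int_0^\infty e^{-2\lambda_it}\mathbf 1_{\mathcal R_t}\,dt$. Then
$$\int_{e^HQ_d}(\partial_iF)^2\le C\int_0^\infty g_i(t)\,dt,\qquad g_i(t)=e^{2\lambda_i(T_i-t)}V(t).$$
If $\lambda_1=\lambda_2$, then $g_1=g_2$. We may therefore assume that $i\ge2$ or $\lambda_1<\lambda_2$.

On $(T_{k+1},T_k)$, the function $\log g_i$ has slope $\Lambda_k-2\lambda_i$. This slope is positive for $k>i$. For $k<i$ it is at most $-\lambda_i$, because $\beta_i\ge0$. On the remaining interval $[T_{i+1},T_i]$, we have $g_i(t)=V(T_i)e^{2\lambda_i\beta_i(T_i-t)}$. Hence
$$\int_0^\infty g_i\le Cg_i(T_{i+1})+Cg_i(T_i)+\int_{T_{i+1}}^{T_i}g_i\le CV(T_i)\,\psi_i(N_i).$$
Since $\psi_i(N_i)=N_{i-1}$, the right side is at most $CN_0$ by (17). This completes the proof of Theorem 1. ∎

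### 6.4 Proof of Theorem 2

Here every $N_k$ tends to infinity, and $N_0=2\sqrt{N_1}-1$. Thus $N_1\asymp A(1/\varepsilon)^2$.

For $f\in L^2(\pi)$, let $F=\bar f\circ\Phi^{-1}$, and consider the two linear forms $f\mapsto F^{(1)}(\pm1)$. If both vanish, integration by parts gives Hardy's inequality $\|F^{(1)}\|\le2\lambda_1^{-1}\|Z_1F^{(1)}\|$. Then (12) yields $N_1\|F\|^2\le C\mathcal Q_d(F)$. Arguing as for (13), we get
$$\mathcal E(f)\ge2c_1\sigma^2N_1\int f^2d\pi$$
for some constant $c_1>0$.

So the spectral subspace $\mathcal H$ of $I-\Pi$ for the interval $[0,c_1\sigma^2N_1]$ has dimension at most two. It contains the constants. Moreover, $0<\mathrm{Gap}\le C\sigma^2N_0=o(\sigma^2N_1)$. This proves item 1.

Now take $f=F\circ\Phi$ with $F$ given by (16). Its component orthogonal to $\mathcal H$ has squared norm at most $\mathcal E(f)/(c_1\sigma^2N_1)\le CN_0/N_1$, which tends to zero.

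Since $T_1-T_2\to\infty$, for each fixed $x$ with $x_1\ne0$ the maximum defining $\ell(x)$ is eventually attained at $i=1$. Then $F(x)=\operatorname{sign}x_1$. By dominated convergence, $f\to\mathbf 1_{\Omega_+}-\mathbf 1_{\Omega_-}$ in $L^2(\pi)$. Up to sign, the unit eigenfunction $e$ therefore converges to
$$e_\infty=\frac{\mathbf 1_{\Omega_+}-\pi(\Omega_+)}{\sqrt{\pi(\Omega_+)\pi(\Omega_-)}},$$
which is item 2.

Finally, $\mathrm{var}(S,\Pi)=\int\frac{2-u}u\,\mu_S(du)$, where $\mu_S$ is the spectral measure of $I-\Pi$ for $S-\pi(S)$ [11]. Hence
$$\mathrm{Gap}\cdot\mathrm{var}(S,\Pi)=(2-\mathrm{Gap})\langle S,e\rangle_\pi^2+O(N_0/N_1)\longrightarrow2\langle S,e_\infty\rangle_\pi^2,$$
which is item 3. ∎

### 6.5 Proof of Theorem 3

Fix $\varepsilon$. For $f\in C_c^\infty$, we have $\mathcal E(f)\le\frac12\mathbb E(f(Y)-f(X))^2$. Dominated convergence then gives
$$\limsup_{\delta\to0}\frac{\mathcal E(f)}\delta\le\frac12\int\nabla f^T\Sigma\,\nabla f\,d\pi .$$
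This extends to $f\in H^1(\pi)$ by density and Lemma 2, since $\sqrt{\mathcal E}$ is a seminorm. It is therefore enough to find a nonconstant $f\in H^1(\pi)$, invariant under $e^{tH}$, with
$$\mathbb E_\pi|\nabla f|^2\le\lambda_1\Big(1+\frac{24}{d-1}\Big)\mathrm{Var}_\pi f.$$

Let $n_j$ be the number of indices $i\ge2$ with $2^j\le\lambda_i/\lambda_1<2^{j+1}$. By assumption, the classes with $n_j<20$ contain at most $(d-1)/2$ indices in total. Since $\sum_{j\ge0}2^{-j}=2$, some class $\mathcal I$ has size $n=n_j\ge20$ and satisfies $2^jn\ge(d-1)/4$. Put $\mu=2^j\lambda_1$.

Off the subspace where all $x_i$, $i\in\mathcal I$, vanish, define $\ell(x)$ and $f(x)$ by
$$\sum_{i\in\mathcal I}\lambda_ix_i^2e^{-2\lambda_i\ell(x)}=n,\qquad f(x)=x_1e^{-\lambda_1\ell(x)} .$$
Then $f$ is invariant under $e^{tH}$, and $\ell$ does not depend on $x_1$. Hence
$$\mathrm{Var}_\pi f=\lambda_1^{-1}\mathbb E_\pi e^{-2\lambda_1\ell},\qquad\mathbb E_\pi|\nabla f|^2=\mathbb E_\pi\big[e^{-2\lambda_1\ell}(1+\lambda_1|\nabla\ell|^2)\big].$$

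The variable $R=n^{-1}\sum_{i\in\mathcal I}\lambda_ix_i^2$ has law $\chi^2_n/n$. The function $\ell$ has the sign of $\log R$, and $2\mu|\ell|\le|\log R|$. Together with implicit differentiation, this gives
$$\frac1{1+R}\le e^{-2\lambda_1\ell}\le\max(1,R^{-1}),$$
$$|\nabla\ell|^2\le\frac{\max_{i\in\mathcal I}e^{-2\lambda_i\ell}}{\sum_{i\in\mathcal I}\lambda_i^2x_i^2e^{-2\lambda_i\ell}}\le\frac{\max(1,R^{-2})}{\mu n}.$$
Jensen's inequality gives $\mathbb E(1+R)^{-1}\ge\frac12$. For $n\ge20$, we have $\mathbb ER^{-3}=\frac{n^3}{(n-2)(n-4)(n-6)}\le2$. Thus $f\in H^1(\pi)$, and
$$\frac{\mathbb E_\pi|\nabla f|^2}{\mathrm{Var}_\pi f}\le\lambda_1\Big(1+\frac{6\lambda_1}{\mu n}\Big)\le\lambda_1\Big(1+\frac{24}{d-1}\Big).\qquad∎$$

### 6.6 Proof of Theorem 4

The lower bounds follow from Proposition 1 and (8). For $\delta\le\varepsilon$, the upper bounds follow from $\bar\alpha\le1$ and Corollary 1. So assume $\varepsilon\le\delta$. Then $a=\sqrt{\sigma/\delta}\ge\sigma$.

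**The acceptance rate.** Let $\kappa(x)$ be the distance from $x$ to the union of the eigenspaces of $H$. A real number $\mu$ is at distance at least $c$ from all the distinct eigenvalues except possibly one. So, with $g=Hx$,
$$|g\wedge Hg|=|g|\min_\mu|(H-\mu)g|\ge c\,|g|\,\kappa(x).$$

Use the notation of Section 6.2. Write $v=-sg+\sigma\xi$, where $g=HX$ and $s=tb/\max(b,|g|)$. Expanding $v\wedge Hv$ shows that on $\mathcal G$,
$$s^2|g|\,\kappa(X)\le C(1+|s|)\,\sigma|\xi|\,|g|+C\sigma^2|\xi|^2 .$$
If $|g|\ge\sigma|\xi|$, divide by $|g|$. Otherwise, use $\kappa(X)\le|X|\le\sigma|\xi|/\lambda_1$. In both cases,
$$\min(s^2,1)\,\kappa(X)\le C\sigma|\xi|\qquad\text{on }\mathcal G.\tag{18}$$

Let $s_0=\min(1,1/(2\lambda_d))$. Each eigenspace has codimension at least three, so
$$\mathbb P(\mathcal G,\ |s|>s_0)\le\mathbb P(\kappa(X)\le C\sigma|\xi|)\le C\sigma^3\le Ca\sigma^2.\tag{19}$$
Given $(X,\xi)$, the density of $s$ is at most $C(1+|X|)/\sqrt\delta$. Hence (18) also gives
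$$\mathbb P(\mathcal G,\ |s|\le s_0\mid X,\xi)\le Ca\,(1+|X|)\,|\xi|^{1/2}\kappa(X)^{-1/2}.\tag{20}$$
Since $\kappa(x)^{-1/2}\le\sum_i|x_i|^{-1/2}$, the bounds (9), (19) and (20) yield $\bar\alpha\le Ca$.

**The gap.** Take $F$ and $\ell$ from (15) with $k=d$, and let $w=1+e^{-\lambda_d\ell}$. We claim that
$$|F(y)-F(x)|\le Cw(x)|y-x|\qquad(x,y\ne0).\tag{21}$$
The coordinate attaining the maximum in $\ell(x)$ has modulus at least $1/w(x)$. So on the ball of radius $1/(2w(x))$ about $x$, we have $\ell\ge\ell(x)-C$ and $|\nabla F|\le Cw(x)$. For $y$ outside this ball, (21) follows from $|F|\le1$.

Suppose $|s|\le s_0$. Let $\mu$ be the eigenvalue of an eigenspace nearest to $X$, and define $u$ by $e^{-u\mu}=1-s\mu$. The matrix $I-sH-e^{-uH}$ vanishes on that eigenspace and has norm at most $Cs^2$. On $\mathcal G$, (18) therefore gives
$$|Y-e^{-uH}X|\le Cs^2\kappa(X)+\sigma|\xi|\le C\sigma|\xi| .$$
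Moreover, $F(e^{-uH}X)=F(X)$ and $w(e^{-uH}X)\le Cw(X)$. By (21), $|F(Y)-F(X)|\le C\sigma|\xi|\,w(X)$. Combining this with (9), (19) and (20), we obtain
$$\mathcal E(F)\le Ca\sigma^2\Big(1+\mathbb E\big[(1+|X|)\,w(X)^2\kappa(X)^{-1/2}\big]\Big).$$
The region $\{\ell>0\}$ contributes a finite amount to the expectation. The shell $\{-n-1<\ell\le-n\}$ contributes at most $Ce^{(\frac52\lambda_d-\Lambda_d)n}$, which is summable over $n\ge0$. Hence $\mathrm{Gap}\le Ca\sigma^2$. ∎

### 6.7 Proof of Proposition 2

The lower bound is (8). For the upper bound we may assume $\delta\le\delta_0$. By Lemma 2, it suffices to find a nonconstant $f\in H^1(\pi)$ that is invariant under the gradient flow.

There are finitely many critical points, and every trajectory converges to one of them. By the stable manifold theorem, almost every trajectory converges to a local minimum. Choose $u_0$ above all critical values, and let $\mathcal S=\{U=u_0\}$. This is a compact hypersurface transverse to the flow. It meets the open basin of some local minimum $x^*$.

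Take a nonconstant $\chi\in C^1(\mathcal S)$ supported in that basin. Set $f(\phi_tx)=\chi(x)$ for $x\in\mathcal S$ and $t\in\mathbb R$, and $f=0$ elsewhere. The trajectories through the support of $\chi$ tend uniformly to $x^*$ in forward time and to infinity in backward time. So $f$ is bounded, and it is $C^1$ off $x^*$.

Let $O=\{\phi_tx:\ 0<t<1,\ x\in\mathcal S,\ \chi(x)\ne0\}$ and $H_*=\nabla^2U(x^*)$. The sets $\phi_nO$, $n\in\mathbb Z$, cover $\{f\ne0\}$ up to a null set. Gronwall's inequality and Liouville's formula give, uniformly on $O$ as $n\to\infty$,
$$\|(\phi_n')^{-1}\|\le e^{(\|H_*\|+o(1))n},\qquad\det\phi_n'=e^{-(\operatorname{tr}H_*+o(1))n}.$$
Therefore $\int_{\phi_nO}|\nabla f|^2dx\le e^{(2\|H_*\|-\operatorname{tr}H_*+o(1))n}$, which is summable over $n\ge0$. Lemma 6 handles $n<0$. Thus $f\in H^1(\pi)$. ∎
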